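\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{o}}

\begin{document}

\begin{center}
{\Large \textbf{On Kolmogorov type neural networks\\[4pt] and the size of the continuum}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} In this paper, we exchange the roles of the layers in the
Kolmogorov network: the activation function $g$ of the first hidden layer is
arbitrary and depends on the target, while the later layers are regular. We
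construct a locally H\"older function $\sigma$ such that a network
$\sigma(\sum_{q}g(\ba_q\cdot\x+b_q))$ of some fixed size represents all
functions on $[0,1]^d$, $d\geq2$, if and only if
$2^{\aleph_0}<\aleph_\omega$. If this inequality fails, then a generic entire
function is represented by no finite network whose later activations come from
a given countable set of functions, each H\"older on countably many pieces. For
outer functions of the latter kind and $2^{\aleph_0}=\aleph_n$, $n$ finite, the
least size of a universal first layer is exactly $n(d-1)+1$. If the later
layers are only required to be continuous, then it is independent of ZFC
whether any finite network represents the indicator function of a ball.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A two hidden layer neural network of fixed size can precisely represent every
multivariate function, provided that its second activation function is chosen
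freely. The first activation can be continuous and fixed in advance. In this
paper, we ask what happens if the free activation is placed in the first hidden
layer instead. We show that the usual axioms of set theory (ZFC) do not decide
whether such networks are universal. Under a H\"older condition on the later
layers, we find the exact set-theoretic equivalent of universality.

The subject goes back to Hilbert's 13th problem \cite{Hil} and to Kolmogorov's
theorem \cite{Kol} that continuous multivariate functions are superpositions of
continuous univariate functions and addition. Hecht-Nielsen \cite{Hec} read this
theorem as a statement about neural networks. A version with one explicit inner
function was developed by Sprecher \cite{Spr}, K\"oppen \cite{Kop}, and Braun
and Griebel \cite{Bra}. Discontinuous targets were treated by Ismailov
\cite{Is} and by Ismayilova and Ismailov \cite{II}. Our starting point is the
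following result of \cite{II}. Throughout, $\I=[0,1]$ and $d\geq2$.

\bigskip

\textbf{Theorem 1.1.} \textit{There are a H\"older function $\varphi$ and
constants $a,\lambda_p,b_q$ such that for every $f:\I^d\to\R$ one can find
$g:\R\to\R$ with}
\begin{equation*}
f(x_1,\dots,x_d)=\sum_{q=0}^{2d}g\Big(\sum_{p=1}^d\lambda_p\varphi(x_p+aq)+b_q\Big).
\tag{1.1}
\end{equation*}
\textit{The function $g$ can be taken continuous for continuous $f$ and bounded
for bounded $f$.}

\bigskip

For unbounded $f$ the proof uses Zorn's lemma, and the authors of \cite{II}
point out that it gives no way of constructing $g$. This raises the question of
how far the representation power of a network can depend on set theory.

Each of the two hidden layers can be required to be continuous or be left
arbitrary, so there are four cases. If both are continuous, one obtains exactly
the continuous functions. If both are arbitrary, one obtains all functions,
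because interlacing of digits gives an injective sum $\sum_pg_p(x_p)$. Theorem
1.1 settles the case of a continuous first layer and an arbitrary second layer.
We study the remaining case. Its simplest model is
\begin{equation*}
f(\x)=\sigma\Big(\sum_{q=1}^kg(\ba_q\cdot\x+b_q)\Big),\qquad \x\in\I^d,
\tag{1.2}
\end{equation*}
where $\sigma$, $\ba_q\in\R^d$ and $b_q\in\R$ are fixed, and only $g:\R\to\R$
depends on $f$. Our negative results concern the much wider model
\begin{equation*}
f(\x)=\Phi\big(g_1(\ba_1\cdot\x),\dots,g_k(\ba_k\cdot\x)\big),\qquad \x\in\I^d.
\tag{1.3}
\end{equation*}
Here the functions $g_q:\R\to\R$ are arbitrary, and $\Phi:\R^k\to\R$ stands for
everything above the first hidden layer, of any depth and width.

Networks of fixed size with specially built activations have mostly been
studied as approximators; see Maiorov and Pinkus \cite{MP} and, for optimal
neuron counts, Cheng, Wang and Wang \cite{CWW}. The work closest to ours
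belongs to set theory. Assuming the continuum hypothesis (CH), Sierpi\'nski
\cite{Sie} found a Borel function $\Phi$ such that every $f(x,y)$ equals
$\Phi(g_1(x),g_2(y))$ for some $g_1,g_2$. Larson, Miller, Stepr\=ans and Weiss
\cite{LMSW} showed that such a universal function cannot be of Baire class 1,
that one of Baire class 2 exists under Martin's axiom, and that consistently
there is none. Thus this model admits no continuous $\Phi$, and the existence
of a Borel $\Phi$ puts no bound on the continuum. A related theorem of Davies
\cite{Dav} connects CH with pointwise finite series $\sum_ng_n(x)h_n(y)$. We
will see that additional directions $\ba_q$ make a continuous universal
function possible when $2^{\aleph_0}<\aleph_\omega$, and that for H\"older
outer functions the number of directions bounds the continuum.

The relations between hyperplanes and alephs that we use are classical. They
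originate in work of Sierpi\'nski and Kuratowski \cite{Kur}. A general form is
due to Erd\H{o}s, Jackson and Mauldin \cite{EJM}; see also Andretta and
Izmestiev \cite{AI}, where the number $(n+1)(d-1)+1$ occurs in a covering
problem. The condition $2^{\aleph_0}<\aleph_\omega$ entered learning theory in
the paper of Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff \cite{BD}.
That paper deals with learning from samples and not with representation by
networks.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

We work in ZFC and write $\cc=2^{\aleph_0}$. The inequality $\cc<\aleph_\omega$
means that $\cc=\aleph_n$ for some integer $n\geq1$. It follows from CH and is
independent of ZFC. As usual, independence statements presuppose that ZFC is
consistent.

A function $\Phi$ is \textit{H\"older} on a set $A\subset\R^k$ if
$|\Phi(z)-\Phi(z')|\leq C|z-z'|^\theta$ on $A$ for some $C$ and some
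$\theta\in(0,1]$. It is \textit{locally H\"older} if it is H\"older on each
bounded set. It is \textit{countably H\"older} if $\R^k$ is a countable union
of sets on each of which it is H\"older. In both definitions $C$ and $\theta$
may depend on the set. Locally H\"older functions are continuous and countably
H\"older. The class of countably H\"older functions contains the sigmoid, ReLU,
threshold and floor functions, and it is closed under sums, products and
compositions. Vectors $\ba_1,\dots,\ba_k\in\R^d$, $k\geq d$, are \textit{in
general position} if any $d$ of them are linearly independent.

\bigskip

\textbf{Theorem 2.1.} \textit{There is a locally H\"older function
$\sigma:\R\to\R$ such that, for each $d\geq2$, the following statements are
equivalent.}
\begin{itemize}
\item[(i)] $\cc<\aleph_\omega$.
\item[(ii)] \textit{There are $k$, $\ba_q$ and $b_q$ such that every function
$f:\I^d\to\R$ has the form (1.2).}
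\item[(iii)] \textit{There is a countable family $\mathcal F$ of countably
H\"older functions such that every real entire function has the form (1.3) with
some $\Phi\in\mathcal F$.}
\item[(iv)] \textit{Every bounded function $f:\I^d\to\R$ has the form (1.3)
with some countably H\"older $\Phi$.}
\end{itemize}
\textit{In (iii) and (iv), $k$, $\ba_q$ and $\Phi$ may depend on the target. If
$\cc=\aleph_n$, then in (ii) one can take $k=(n+1)(d-1)+1$ and any vectors
$\ba_q$ in general position.}

\bigskip

Statement (ii) describes a network with $k$ neurons in the first hidden layer
and one neuron in the second:
\begin{eqnarray*}
\text{first hidden layer}&:&y_q=g(\ba_q\cdot\x+b_q),\quad q=1,\dots,k;\\
\text{second hidden layer and output}&:&\sigma(y_1+\dots+y_k).
\end{eqnarray*}
One may use $\ba_q=(1,q,\dots,q^{d-1})$ and $b_q=q(dk^{d-1}+1)$.

Statement (iii) covers all finite networks whose activations above the first
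hidden layer come from a given countable set of countably H\"older functions.
Indeed, there are countably many architectures, and the weights and biases of
the later layers can be regarded as further arguments of $\Phi$, supplied by
constant functions $g_q$. We will see that if $\cc\geq\aleph_\omega$, then all
these networks together represent only a meager set of entire functions and a
meager subset of $C(\I^d)$.

In the countably H\"older class the size of the first layer can be determined
exactly.

\bigskip

\textbf{Theorem 2.2.} \textit{For integers $d\geq2$ and $n\geq1$ the following
statements are equivalent.}
\begin{itemize}
\item[(i)] $\cc\leq\aleph_n$.
\item[(ii)] \textit{For $k=n(d-1)+1$ and any $\ba_1,\dots,\ba_k$ in general
position there are numbers $b_q$ and a countably H\"older function
$\tau:\R\to\R$ such that every $f:\I^d\to\R$ has the form (1.2) with $\tau$ in
place of $\sigma$.}
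\item[(iii)] \textit{Statement (iii) of Theorem 2.1 holds with at most
$(n+1)(d-1)$ different vectors among the $\ba_q$.}
\item[(iv)] \textit{Statement (iv) of Theorem 2.1 holds with the same
restriction.}
\end{itemize}
\textit{In particular, if $\cc=\aleph_n$, then the least $k$ for which all
functions have the form (1.3) with countably H\"older $\Phi$ is $n(d-1)+1$.}

\bigskip

The case $n=1$ concerns Kolmogorov's own architecture, in which the first layer
uses only the $d$ coordinate directions. Under CH a single countably H\"older
$\tau$ gives all functions in the form $\tau(g_1(x_1)+\dots+g_d(x_d))$. If CH
fails, then no finite sum $\sum_q\tau_q(\sum_pg_{pq}(x_p))$ with fixed
countably H\"older $\tau_q$ gives even all entire functions.

The third theorem has no H\"older assumption and concerns explicit targets. Let
$w(f)$ be the least $k$ such that $f$ has the form (1.3) with some
\textit{continuous} $\Phi:\R^k\to\R$, and let $w(f)=\infty$ if there is no such
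$k$. Put
\begin{equation*}
\bo=(\tfrac12,\dots,\tfrac12),\qquad \rho(\x)=|\x-\bo|^2-\tfrac1{16},\qquad
B=\{\x:\rho(\x)\leq0\}.
\end{equation*}
Let $R=1/\rho$ where $\rho\neq0$, and $R=0$ where $\rho=0$. By $1_K$ we denote
the indicator function of a set $K$. A convex body is a compact convex set with
nonempty interior.

\bigskip

\textbf{Theorem 2.3.} \textit{Let $d\geq2$.}
\begin{itemize}
\item[(a)] \textit{We have $w(1_B)\geq2d-1$ and $w(R)\geq2d-1$. Under CH both
are equalities.}
\item[(b)] \textit{Let $n\geq1$ be an integer. After adding $\aleph_n$ Cohen
reals to a model of CH, we have $w(R)=(n+1)(d-1)+1$.}
\item[(c)] \textit{After adding at least $\aleph_\omega$ Cohen reals to any
model of ZFC, we have $w(R)=\infty$, and a convex body $K\subset(0,1)^d$
satisfies $w(1_K)<\infty$ if and only if it is a polytope.}
\end{itemize}
\textit{Hence the statement $w(1_B)<\infty$ is independent of ZFC. For $d=2$
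the consistent values of $w(R)$ are exactly $3,4,5,\dots$ and $\infty$.}

\bigskip

Part (b) shows that the number $k$ in Theorem 2.1 cannot be lowered in ZFC,
whichever continuous $\sigma$ is used. For the disc the independent statement
can be written with an elementary outer function.

\bigskip

\textbf{Corollary 2.1.} \textit{Let $d=2$. It is independent of ZFC whether
there exist functions $g_1,g_2,g_3:\R\to\R$ such that
$\sin\big(g_1(x)g_2(y)g_3(x+y)\big)$ is greater than $1/2$ on the disc $B$ and
less than $-1/2$ on $\I^2\setminus B$.}

\bigskip

\textbf{Proof of Theorems 2.1 and 2.2.} In both theorems (ii) implies (iii) and
(iv), because (1.2) is a special case of (1.3) and $n(d-1)+1\leq(n+1)(d-1)$. We
first prove that (i) implies (ii).

Let $\ba_1,\dots,\ba_k$ be in general position. Put $\HH=\{1,\dots,k\}\times\R$
and identify $(q,t)\in\HH$ with the hyperplane $\{\x:\ba_q\cdot\x=t\}$. Let
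$\HH(\x)$ be the set of the $k$ hyperplanes of $\HH$ through $\x$. Any $d$
members of $\HH(\x)$ determine $\x$. For a given well-ordering of $\HH$, put
\begin{equation*}
P(H)=\{\x\in\I^d:H\text{ is the last element of }\HH(\x)\}.
\end{equation*}
These sets partition $\I^d$. The next lemma is an ordered form of the covering
theorem of \cite{EJM}, and its proof is the usual one. We include it because we
need the order itself.

\bigskip

\textbf{Lemma 2.1.} \textit{Let $\cc=\aleph_n$. If $k\geq(n+1)(d-1)+1$, then
$\HH$ has a well-ordering in which each element has fewer than $\cc$
predecessors and all sets $P(H)$ are finite. If $k\geq n(d-1)+1$, then $\HH$
has a well-ordering in which all sets $P(H)$ are countable.}

\bigskip

To prove the lemma, fix $e\in\{0,1\}$. We show by induction on $m\geq0$ that
every $A\subset\HH$ with $|A|\leq\aleph_{e+m}$ has a well-ordering with two
properties: each $H\in A$ has fewer than $\aleph_{e+m}$ predecessors, and fewer
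than $\aleph_e$ points of $H$ lie on $(m+1)(d-1)$ or more of these
predecessors.

For $m=0$ take any well-ordering of type at most $\omega_e$. It has the second
property because a point of $H$ is determined by $d-1$ further hyperplanes
through it.

Assume the assertion for $m$, and let
$A=\{H_\beta:\beta<\omega_{e+m+1}\}$, with repetitions allowed. Call
$C\subset A$ closed if $|\HH(\x)\cap C|\geq d$ always implies
$\HH(\x)\cap A\subset C$. Let $C_\alpha$ be the smallest closed set containing
all $H_\beta$ with $\beta<\alpha$. It is obtained in countably many steps, in
each of which a set of $d$ hyperplanes contributes at most $k$ new ones. Hence
$|C_\alpha|\leq\aleph_{e+m}$ for $\alpha<\omega_{e+m+1}$. The union of a chain
of closed sets is closed, so the layers $C_{\alpha+1}\setminus C_\alpha$
partition $A$. Order the layers by $\alpha$, and order each layer by the
induction hypothesis. The first property is clear. Let
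$H\in C_{\alpha+1}\setminus C_\alpha$, and let $\x\in H$ lie on at least
$(m+2)(d-1)$ predecessors of $H$. At most $d-1$ of them belong to $C_\alpha$,
since $C_\alpha$ is closed and $H\notin C_\alpha$. So at least $(m+1)(d-1)$ of
them belong to the layer of $H$, and there are fewer than $\aleph_e$ such
points $\x$. This completes the induction.

A point of $P(H)$ lies on $k-1$ predecessors of $H$. The lemma therefore
follows by taking $A=\HH$ and $m=n-e$.

\bigskip

Next we construct the outer function.

\bigskip

\textbf{Lemma 2.2.} \textit{There is a locally H\"older function
$\sigma:\R\to\R$ such that, for any distinct $u_1,\dots,u_r\in\R$ and any
$y_1,\dots,y_r\in\R$, the system}
\begin{equation*}
\sigma(t+u_j)=y_j,\qquad j=1,\dots,r, \tag{2.1}
\end{equation*}
\textit{has $\cc$ solutions $t$.}

\bigskip

We use a variant of Schoenberg's space-filling curve \cite{Sch}. The point is
that it still fills the cube when its coordinates are shifted independently.
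Let $\chi:\R\to[0,1]$ be a Lipschitz function of period 1 which equals 0 on
$[0,1/3]$ and 1 on $[1/2,5/6]$. For $1\leq j\leq r$ put
\begin{equation*}
\psi_{r,j}(t)=\sum_{i=1}^\infty2^{-i}\chi\big(4^{(i-1)r+j}\,t\big).
\end{equation*}
This function is H\"older with exponent $\theta=1/(4r)$, since
$\sum_i2^{-i}4^{\theta ir}<\infty$. We claim that for all $s_j\in\R$ and
$z_j\in[0,1]$ there is $t\in[0,1/3]$ with
\begin{equation*}
\psi_{r,j}(t+s_j)=z_j,\qquad j=1,\dots,r. \tag{2.2}
\end{equation*}
Write $z_j=\sum_i2^{-i}\varepsilon_{ij}$ with $\varepsilon_{ij}\in\{0,1\}$.
Choose closed intervals $[0,1/3]=\Delta_0\supset\Delta_1\supset\cdots$ of
lengths $4^{-l}/3$ so that $\chi(4^l(t+s_j))=\varepsilon_{ij}$ on $\Delta_l$
when $l=(i-1)r+j$. This is possible because, as $t$ runs through
$\Delta_{l-1}$, the number $4^l(t+s_j)$ runs through a closed interval of
length $4/3$. Such an interval contains integer translates of both $[0,1/3]$
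and $[1/2,5/6]$. The common point of the $\Delta_l$ satisfies (2.2).

Now enumerate all tuples $(N;U_1,\dots,U_r)$, where $N$ and $r$ are positive
integers and the $U_j$ are disjoint compact intervals with rational endpoints.
For the $l$-th tuple choose $T_l$ so large that $T_l+\bigcup_jU_j$ lies to the
right of $l$ and of the corresponding sets for all earlier tuples. Put
\begin{equation*}
\sigma(T_l+s)=N\big(2\psi_{r,j}(Ns)-1\big),\qquad s\in U_j.
\end{equation*}
Extend $\sigma$ continuously, so that it is affine on the bounded complementary
intervals and constant on the unbounded one. A bounded set meets finitely many
of all these intervals, so $\sigma$ is locally H\"older.

Given $u_j$ and $y_j$, take a tuple with $[u_j,u_j+1/N]\subset U_j$ and
$|y_j|\leq N$ for all $j$, and let $l$ be its number. If $t$ solves (2.2) with
$s_j=Nu_j$ and $z_j=(1+y_j/N)/2$, then $T_l+t/N$ solves (2.1). Thus every
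system (2.1) is solvable. By adding one more equation and varying its
right-hand side we obtain $\cc$ solutions. Lemma 2.2 is proved.

\bigskip

Let $\cc=\aleph_n$ and $k=(n+1)(d-1)+1$, and take the first well-ordering of
Lemma 2.1. Given $f$, we define numbers $G(H)$, $H\in\HH$, by transfinite
recursion, keeping them linearly independent over $\Q$. Suppose that $G$ is
defined on the predecessors of $H$. Then the numbers
\begin{equation*}
u_\x=\sum_{H'\in\HH(\x)\setminus\{H\}}G(H'),\qquad \x\in P(H), \tag{2.3}
\end{equation*}
are known. There are finitely many of them. They are distinct, because
different points give different sets $\HH(\x)\setminus\{H\}$ and the values of
$G$ are independent. By Lemma 2.2 there are $\cc$ numbers $t$ with
$\sigma(t+u_\x)=f(\x)$ for all $\x\in P(H)$. The rational span of the earlier
values of $G$ has cardinality less than $\cc$, so we can choose such a $t$
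outside this span. Put $G(H)=t$. When the recursion is finished, we have
\begin{equation*}
f(\x)=\sigma\Big(\sum_{q=1}^kG(q,\ba_q\cdot\x)\Big),\qquad \x\in\I^d.\tag{2.4}
\end{equation*}
As in \cite{II}, choose the $b_q$ so that the ranges of the functions
$\ba_q\cdot\x+b_q$ on $\I^d$ are disjoint. The rule
$g(\ba_q\cdot\x+b_q)=G(q,\ba_q\cdot\x)$, with $g=0$ elsewhere, then turns (2.4)
into (1.2). This proves that (i) implies (ii) in Theorem 2.1.

\bigskip

Now let $\cc\leq\aleph_n$ and $k=n(d-1)+1$. By Lemma 2.1 we may assume that all
$P(H)$ are countable. We let each hyperplane carry the table of values of $f$
on $P(H)$, in the spirit of \cite{Sie}.

Put $J=\{1,\dots,k\}\times\{0,1,2,\dots\}\times\{0,\dots,d\}$. Choose disjoint
infinite arithmetic progressions $\Lambda_\iota$, $\iota\in J$, of positive
integers, for instance the sets of odd multiples of different powers of 2. For
an array $z\in[0,1)^J$, let $E(z)$ be the number in $[0,1/2]$ whose ternary
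digits at the places of $\Lambda_\iota$ are the binary digits of $z_\iota$, and
whose other digits are 0. Here we use binary expansions that do not end in a
string of ones. If $E(z)$ and $E(z')$ first differ at the $l$-th place, then
$|E(z)-E(z')|\geq3^{-l}/2$. Therefore $E$ is injective, and each $z_\iota$ is a
H\"older function of $E(z)$. Also, $E$ is additive on arrays with disjoint
supports.

Let $\eta(t)=\frac12+\frac1\pi\arctan t$. We define $\tau$ at a point $E(z)$ as
follows. Find $\x\in\R^d$ from the equations $\eta(\ba_q\cdot\x)=z_{q,0,0}$,
$q=1,\dots,d$. Then take the first pair $(q,j)$ with $j\geq1$, in a fixed
enumeration, such that $z_{q,j,0}\neq0$ and $z_{q,j,p}=\eta(x_p)$ for
$p=1,\dots,d$. Put $\tau(E(z))=\eta^{-1}(z_{q,j,0})$. Put $\tau=0$ if $\x$ or
$(q,j)$ does not exist, and also outside the range of $E$. The function
$\eta^{-1}$ is Lipschitz on compact subintervals of $(0,1)$, and there are
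countably many pairs $(q,j)$. Hence $\tau$ is countably H\"older.

Given $f$ and $H=(q,t)$, list the points of $P(H)$ as $\x^1,\x^2,\dots$. Let
$G(H)=E(z)$, where
\begin{equation*}
z_{q,0,0}=\eta(t),\qquad z_{q,j,0}=\eta(f(\x^j)),\qquad
z_{q,j,p}=\eta(x^j_p)\quad(1\leq p\leq d),
\end{equation*}
and all other entries are zero. For $\x\in\I^d$ the arrays of the hyperplanes
in $\HH(\x)$ have disjoint supports, and exactly one of them lists $\x$. So
(2.4) holds with $\tau$ in place of $\sigma$, and we pass to a single $g$ as
before. This proves that (i) implies (ii) in Theorem 2.2.

\bigskip

Let us turn to the converse implications. We will count parameters on a finite
grid, much as Hilbert \cite{Hil} did for power series. The difficulty is that
the required size of the grid depends on the H\"older exponent, while the
exponent depends on the values of the $g_q$ on the grid. A large continuum
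allows us to choose the two together, by the following standard partition
argument.

\bigskip

\textbf{Lemma 2.3.} \textit{Let $|V_r|=\aleph_r$ for $r=1,\dots,n$. Let
$V_1\times\dots\times V_n$ be coloured with colours $j\in\N$, and let $m_j$ be
positive integers. Then there are a colour $j$ and sets $S_r\subset V_r$ with
$|S_r|=m_j$ such that all of $S_1\times\dots\times S_n$ has colour $j$.}

\bigskip

For $n=1$ some colour occurs infinitely often. For $n>1$ fix the last
coordinate $v\in V_n$ and apply the induction hypothesis. There are at most
$\aleph_{n-1}$ possible outcomes $(j,S_1,\dots,S_{n-1})$, so one of them occurs
for infinitely many $v$. This proves the lemma.

\bigskip

By a \textit{piece} we mean a H\"older function $\Psi:[-N,N]^k\to\R$, where $N$
and $k$ are positive integers. A H\"older function on a subset of a cube has a
H\"older extension to the cube \cite{McS}. Hence for each countably H\"older
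$\Phi$ there is a sequence of pieces $\Psi_j$ that \textit{covers} $\Phi$: for
every $z\in\R^k$ we have $\Phi(z)=\Psi_j(z)$ for some $j$.

Let $n\geq2$, and let $\Psi$ be a piece with exponent $\theta$. Fix an integer
$m=m(\Psi,n)$ so large that
\begin{equation*}
M:=ndm+km^{n-1}<\theta m^n. \tag{2.5}
\end{equation*}
A \textit{grid} is a family of $m^n$ distinct points of $\I^d$ of the form
\begin{equation*}
\x_i=\y^1_{i_1}+\dots+\y^n_{i_n},\qquad i=(i_1,\dots,i_n)\in\{1,\dots,m\}^n,
\end{equation*}
with all $\y^r_l\in[-1,1]^d$. We say that $f$ \textit{$n$-fits} $\Psi$ if there
are a grid and points $z_i=(z_i^1,\dots,z_i^k)\in[-N,N]^k$ such that
$f(\x_i)=\Psi(z_i)$ for all $i$, and for each $q$ the array $(z^q_i)$ is
independent of at least one of the indices $i_1,\dots,i_n$.

Let $\mathcal E$ denote either $C(\I^d)$ or the space of entire functions on
$\mathbb C^d$ that are real on $\R^d$, with locally uniform convergence. Both
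are Fr\'echet spaces in which the real polynomials are dense.

\bigskip

\textbf{Lemma 2.4.} \textit{The functions $f\in\mathcal E$ that $n$-fit a given
piece $\Psi$ form a meager set.}

\bigskip

To prove this, fix $\bu\in\Q^d$, a rational $\delta>0$ and a map
$\pi:\{1,\dots,k\}\to\{1,\dots,n\}$. Consider the data $(\y,z)$ as above for
which $z^q_i$ is independent of $i_{\pi(q)}$ and
$|\bu\cdot(\x_i-\x_{i'})|\geq\delta$ for $i\neq i'$. They form a compact set
$\Xi\subset\R^M$. Let $D$ be the set of all $f\in\mathcal E$ that $n$-fit
$\Psi$ with data from $\Xi$. By compactness $D$ is closed. The set in the lemma
is the union of the countably many sets $D$, so it is enough to show that no
polynomial $f_0$ is an interior point of $D$.

Let $h$ be a real univariate polynomial of degree less than $m^n$. If
$f_0(\x)+h(\bu\cdot\x)$ belongs to $D$, then for some $(\y,z)\in\Xi$
\begin{equation*}
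h(\bu\cdot\x_i)=\Psi(z_i)-f_0(\x_i)\quad\text{for all }i.
\end{equation*}
These $m^n$ conditions determine $h$. Since the nodes are $\delta$-separated,
the Lagrange formula shows that the coefficients of $h$ are H\"older functions
of $(\y,z)\in\Xi$ with exponent $\theta$. Thus all such $h$ lie in a set of
Hausdorff dimension at most $M/\theta$, which by (2.5) is less than the
dimension $m^n$ of the space of polynomials. Consequently there are $h$ with
arbitrarily small coefficients for which $f_0(\x)+h(\bu\cdot\x)\notin D$. Lemma
2.4 is proved.

\bigskip

Suppose that $n\geq2$ and $\cc\geq\aleph_n$. Let $L_1,\dots,L_n$ be lines
through the origin of $\R^d$. Choose disjoint sets $V_r\subset L_r$ with
$|V_r|=\aleph_r$, consisting of vectors of length at most $1/(2n)$, whose union
is linearly independent over $\Q$. This can be done by a recursion of length at
most $\cc$: at each step the rational span of the earlier vectors has
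cardinality less than $\cc$, while a segment has $\cc$ points. Put
\begin{equation*}
X=\bo+V_1+\dots+V_n\subset\I^d. \tag{2.6}
\end{equation*}
Each point of $X$ has a unique expression $\bo+\bv_1+\dots+\bv_n$ with
$\bv_r\in V_r$. We claim the following.

\medskip

$(*)$ \textit{Assume that (1.3) holds for $\x\in X$, that each $\ba_q$ is
orthogonal to some $L_r$, and that the pieces $\Psi_j$ cover $\Phi$. Then $f$
$n$-fits one of the $\Psi_j$.}

\medskip

Indeed, put $z(\x)=(g_1(\ba_1\cdot\x),\dots,g_k(\ba_k\cdot\x))$. Colour
$(\bv_1,\dots,\bv_n)$ by a number $j$ such that $f(\x)=\Psi_j(z(\x))$ at
$\x=\bo+\sum_r\bv_r$. Lemma 2.3 with $m_j=m(\Psi_j,n)$ gives a colour $j$ and a
grid of the required size on which $f(\x)=\Psi_j(z(\x))$. If $\ba_q$ is
orthogonal to $L_r$, then $g_q(\ba_q\cdot\x)$ does not depend on $\bv_r$. This
proves $(*)$.

If there are at most $n(d-1)$ different vectors $\ba_q$, we can divide them
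into $n$ groups of at most $d-1$ vectors and choose $L_r$ orthogonal to the
$r$-th group. From $(*)$ and Lemma 2.4 we obtain our first conclusion.

\medskip

(A) \textit{Let $n\geq2$, $\cc\geq\aleph_n$, and let $\Phi$ be countably
H\"older. Then the functions $f\in\mathcal E$ of the form (1.3) with at most
$n(d-1)$ different vectors $\ba_q$ form a meager set.}

\medskip

Note that the vectors may depend on $f$ in (A), since they do not occur in the
definition of fitting.

To let $\Phi$ depend on $f$ as well, consider all tuples
$\xi=(n;L_1,\dots,L_n;\Psi_1,\Psi_2,\dots)$, where $n\geq2$,
$\aleph_n\leq\cc$, the $L_r$ are lines through the origin and the $\Psi_j$ are
pieces. There are at most $\cc$ such tuples. Choose a set $X_\xi$ of the form
(2.6) for each of them, in one recursion of length at most $\cc$, so that all
the vectors used are jointly independent over $\Q$. Then the sets $X_\xi$ are
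pairwise disjoint. By Lemma 2.4 and Baire's theorem there is
$f_\xi\in C(\I^d)$ with $|f_\xi|\leq1$ that $n$-fits none of the pieces of
$\xi$. Define $f^*=f_\xi$ on $X_\xi$ and $f^*=0$ outside all $X_\xi$.

\medskip

(B) \textit{If $n\geq2$ and $\cc\geq\aleph_n$, then the bounded function $f^*$
has no representation (1.3) with countably H\"older $\Phi$ and at most $n(d-1)$
different vectors $\ba_q$.}

\medskip

For otherwise the representation would supply lines $L_r$ and pieces $\Psi_j$,
that is, a tuple $\xi$. The function $f_\xi$ would satisfy (1.3) on $X_\xi$,
and $(*)$ would contradict the choice of $f_\xi$.

If $\cc\geq\aleph_\omega$, then (A) and (B) hold for all $n\geq2$. A countable
union of meager sets is meager, so (iii) and (iv) of Theorem 2.1 fail. If
$\cc>\aleph_n$, $n\geq1$, then (A) and (B) with $n+1$ in place of $n$ show that
(iii) and (iv) of Theorem 2.2 fail. The last sentence of Theorem 2.2 follows
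from (ii) and (B) when $n\geq2$. For $n=1$ note that a function (1.3) with
$k<d$ is constant in some direction, which is not true of $|\x|^2$. Theorems
2.1 and 2.2 are proved.

\bigskip

\textbf{Proof of Theorem 2.3.} The upper bounds in (a) and (b) follow from
Theorem 2.1, since $\cc=\aleph_n$ in the model of (b). The indicator of a
polytope is a product of finitely many indicators of half-spaces, so it has the
form (1.3) with continuous $\Phi$. It remains to prove the lower bounds. We
first bring them to a common form.

Let $n\geq1$ and $Q=[-1,1]^{n+1}$, with coordinates $t_0,\dots,t_n$. By a
\textit{system} we mean a triple $(F,Z,\Phi)$ in which
\begin{itemize}
\item $F:Q\to\R$ is continuous and strictly increasing in each variable, and
$F(0)=0$;
\item $Z=(Z_0,\dots,Z_n):Q\to\R^{k_0}\times\dots\times\R^{k_n}=\R^k$ is any map
such that $Z_i$ does not depend on $t_i$;
\item $\Phi:\R^k\to\R$ is continuous.
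\end{itemize}
We speak of a \textit{pole system} if $\Phi(Z(t))=1/F(t)$ whenever $F(t)\neq0$.
We speak of a \textit{jump system} if $\Phi(Z(t))=1$ for $F(t)\leq0$ and
$\Phi(Z(t))=0$ for $F(t)>0$.

Suppose that $R$ or $1_B$ has the form (1.3) with continuous $\Phi$ and
$k\leq(n+1)(d-1)$. Divide the indices $q$ into $n+1$ groups of size at most
$d-1$, and choose $\bv_i\neq0$ orthogonal to the vectors $\ba_q$ of the $i$-th
group. Take a point $\x^*$ on the sphere $\rho=0$ with
$(\x^*-\bo)\cdot\bv_i\neq0$ for all $i$. After changing signs of the $\bv_i$,
these products are positive. Put
\begin{equation*}
\x(t)=\x^*+\varepsilon\sum_{i=0}^nt_i\bv_i,\qquad
Z_i(t)=\big(g_q(\ba_q\cdot\x(t))\big)_{q\text{ in the $i$-th group}}, \tag{2.7}
\end{equation*}
and $F(t)=\rho(\x(t))$. For small $\varepsilon>0$, after reordering the
arguments of $\Phi$, we get a system in $n+1$ variables. It is a pole system in
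the case of $R$ and a jump system in the case of $1_B$.

Next suppose that $1_K$ has the form (1.3) with continuous $\Phi$, where the
convex body $K\subset(0,1)^d$ is not a polytope. We may assume that $k\geq2$.
Move the origin to an interior point of $K$, and let $\gamma$ be the Minkowski
functional of $K$. It is convex, hence differentiable on a dense set. At a
point $\y$ of differentiability the gradient $\nu$ satisfies
$\nu\cdot\y=\gamma(\y)$ and $\nu\cdot\x\leq\gamma(\x)$ for all $\x$. Thus
$\max_{\x\in K}\nu\cdot\x=1$, and each line through the origin contains at most
two such gradients. If all gradients belonged to the sets $\R\ba_q$, then
$\gamma$ would be the maximum of finitely many linear functions and $K$ would
be a polytope. So, by homogeneity, there is $\x^*\in\partial K$ at which
$\gamma$ has a gradient $\nu$ outside all $\R\ba_q$. Let $\bv_{q-1}$ be the
orthogonal projection of $\nu$ onto $\ba_q^\perp$. Then $\nu\cdot\bv_i>0$ for
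$i=0,\dots,k-1$. All subgradients of $\gamma$ at points near $\x^*$ are close
to $\nu$ (see \cite[Corollary 24.5.1]{Roc}). Hence for small $\varepsilon$,
formula (2.7) with $n=k-1$ and one-element groups, together with
$F(t)=\gamma(\x(t))-1$, defines a jump system.

Therefore part (a) follows from Lemma 2.5, and parts (b) and (c) follow from
Lemma 2.6.

\bigskip

\textbf{Lemma 2.5.} \textit{There is no pole system and no jump system in two
variables.}

\bigskip

Consider any system with $n=1$. For every $s$ close to 0 there is a unique
$h(s)$ with $F(s,h(s))=0$, and $h$ is strictly decreasing. The uncountable set
of points $(s,h(s),Z(s,h(s)))$ in $\R^{k+2}$ has a non-isolated point. So there
are $s$ and $s_j\neq s$ with
\begin{equation*}
s_j\to s,\qquad h(s_j)\to h(s),\qquad Z(s_j,h(s_j))\to Z(s,h(s)).
\end{equation*}
Put $t^j=(\max\{s,s_j\},\max\{h(s),h(s_j)\})$. Then $F(t^j)>0$ and
$F(t^j)\to0$. Each of $Z_0$, $Z_1$ depends on one variable only, so
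$Z(t^j)\to Z(s,h(s))$. Hence $\Phi(Z(t^j))\to\Phi(Z(s,h(s)))$. For a pole
system this sequence would be unbounded. For a jump system its terms would be 0
and its limit 1. This proves the lemma.

\bigskip

\textbf{Lemma 2.6.} \textit{Let $n\geq1$, and add $\kappa$ Cohen reals to a
model of ZFC. If $\kappa\geq\aleph_n$, then the extension has no pole system in
$n+1$ variables. If $\kappa\geq\aleph_{n+1}$, then it has no jump system in
$n+1$ variables.}

\bigskip

We use the following presentation of Cohen forcing. A condition $p\in\PP$
assigns to each $\alpha<\kappa$ a nonempty open interval
$p(\alpha)\subset(-1,1)$ with rational endpoints, and its support
$\{\alpha:p(\alpha)\neq(-1,1)\}$ is finite. We write $p'\leq p$ if
$p'(\alpha)\subset p(\alpha)$ for all $\alpha$. The generic filter determines
reals $c_\alpha$, and $p$ forces $c_\alpha\in p(\alpha)$. For $D\subset\kappa$
let $\PP_D$ be the set of conditions supported in $D$. We need three standard
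facts (see \cite[Chapters VII and VIII]{Kun}). The forcing preserves cardinals.
Every name for a point of a Euclidean space is forced to equal a $\PP_D$-name
for some countable $D$. The extension by $\PP$ is an extension by $\PP_D$
followed by an extension by $\PP_{\kappa\setminus D}$.

Suppose that the extension contains a system of the stated kind. The continuous
functions $F$ and $\Phi$ are coded by one real. By the facts just listed, we
may enlarge the ground model by countably many of the Cohen reals and assume
that this code belongs to it. We use the same letters for the functions with
this code in both models. From now on we argue in the ground model. Let $p_0$
force that $(F,\dot Z,\Phi)$ is a pole system, or that it is a jump system.

For a tuple $\alpha=(\alpha_0,\dots,\alpha_n)$ of ordinals below $\kappa$ and
for each $i$, choose a countable set $D_i(\alpha)\subset\kappa$ and a
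$\PP_{D_i(\alpha)}$-name $\dot z_i(\alpha)$ for a point of $\R^{k_i}$ such that
\begin{equation*}
p_0\Vdash\ \dot z_i(\alpha)=\dot Z_i(c_{\alpha_0},\dots,c_{\alpha_n}).
\end{equation*}
Since $Z_i$ does not depend on $t_i$, we can and do make these choices
independently of $\alpha_i$.

We now select $\alpha$ by Kuratowski's free set argument \cite{Kur}. Let $e=0$
for a pole system and $e=1$ for a jump system. Take disjoint sets
$A_0,\dots,A_n\subset\kappa$, disjoint from the support of $p_0$, with
$|A_i|=\aleph_{i+e}$. For $i=n,n-1,\dots,1-e$ in turn, choose $\alpha_i\in A_i$
outside the set
\begin{equation*}
\bigcup\big\{D_i(\beta_0,\dots,\beta_{i-1},\,\cdot\,,\alpha_{i+1},\dots,\alpha_n):
\ \beta_0\in A_0,\dots,\beta_{i-1}\in A_{i-1}\big\}.
\end{equation*}
This is possible because the set has cardinality at most $\aleph_{i+e-1}$. For
a jump system we obtain
\begin{equation*}
\alpha_i\notin D_i(\alpha) \tag{2.8}
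\end{equation*}
for all $i$. For a pole system $\alpha_0$ has not been chosen yet, and (2.8)
holds for $i\geq1$ whichever $\alpha_0\in A_0$ is taken.

Once $\alpha$ is fixed, write $\dot z_i=\dot z_i(\alpha)$ and
$\dot z=(\dot z_0,\dots,\dot z_n)$. Call a condition $p\leq p_0$
\textit{crossing} if the open box
$Q(p)=p(\alpha_0)\times\dots\times p(\alpha_n)$ contains a zero of $F$. The key
observation is that $\dot z_i$ can be decided to any accuracy without deciding
the sign of $F$. Below $\|\cdot\|$ is the maximum norm.

\medskip

$(**)$ \textit{Let $p$ be crossing, let $i$ satisfy (2.8), and let $\delta>0$.
Then there are a crossing $p'\leq p$ and a point $\zeta_i\in\Q^{k_i}$ such that
$p'$ forces $\|\dot z_i-\zeta_i\|<\delta$.}

\medskip

To see this, let $t^*\in Q(p)$ be a zero of $F$, and take
$s^-<t_i^*<s^+$ in $p(\alpha_i)$. Replacing $t_i^*$ by $s^-$ makes $F$
negative, and replacing it by $s^+$ makes $F$ positive. Shrink the intervals
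$p(\alpha_j)$, $j\neq i$, around $t^*_j$ so that these two inequalities hold
for all values of the $t_j$ in the new intervals. Next strengthen the resulting
condition on coordinates in $D_i(\alpha)$ only, until it forces
$\|\dot z_i-\zeta_i\|<\delta$ for some rational point $\zeta_i$. This is
possible because $\dot z_i$ is a $\PP_{D_i(\alpha)}$-name. Call the result
$p'$. By (2.8) we have $p'(\alpha_i)=p(\alpha_i)$, and this interval contains
$s^-$ and $s^+$. So $F$ takes both signs on $Q(p')$ and has a zero there. This
proves $(**)$.

Consider first a jump system. The condition $p_0$ is crossing, since
$0\in Q(p_0)$. Applying $(**)$ for $i=0,\dots,n$ with $\delta=1$, we get a
crossing $p_1$ and an integer $N$ such that $p_1$ forces $\|\dot z\|\leq N$.
Choose a rational $\delta>0$ such that $|\Phi(z)-\Phi(z')|\leq1/3$ whenever
$\|z\|\leq N$ and $\|z-z'\|\leq\delta$. By continuity this remains true in the
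extension. Applying $(**)$ again for each $i$, we get a crossing $p_2\leq p_1$
and a point $\zeta\in\Q^k$ such that
\begin{equation*}
p_2\Vdash\ |\Phi(\dot z)-\Phi(\zeta)|\leq1/3.
\end{equation*}
The box $Q(p_2)$ contains a rational box on which $F<0$ and one on which $F>0$.
So one extension of $p_2$ forces $\Phi(\dot z)=1$, and another forces
$\Phi(\dot z)=0$. The ground model number $\Phi(\zeta)$ is therefore within
$1/3$ of both 1 and 0, which is impossible.

Consider now a pole system. Take $\varepsilon>0$ such that
$F(-1/2,t')<0<F(1/2,t')$ for all $t'\in(-\varepsilon,\varepsilon)^n$. The name
$\dot z_0$ is already determined, since it does not depend on $\alpha_0$.
Choose $p_1\leq p_0$ that forces an integer bound for $\|\dot z_0\|$ and has
$p_1(\alpha_i)\subset(-\varepsilon,\varepsilon)$ for $i\geq1$. Only now choose
$\alpha_0$, in the infinite set $A_0$ and outside the finite support of $p_1$.
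Then $p_1$ is crossing. Applying $(**)$ for $i=1,\dots,n$, we get a crossing
$p_2\leq p_1$ that forces a bound for $\|\dot z\|$. Hence it forces
$|\Phi(\dot z)|\leq N$ for some positive integer $N$. But $Q(p_2)$ contains a
rational box on which $0<F<1/N$, and the corresponding extension of $p_2$
forces $\Phi(\dot z)>N$. This contradiction proves Lemma 2.6 and completes the
proof of Theorem 2.3.

\bigskip

\textbf{Proof of Corollary 2.1.} If such $g_1,g_2,g_3$ exist, then $1_B$ has
the form (1.3) with the continuous function
$\Phi(z)=\min\{1,\max\{0,\frac12+\sin(z_1z_2z_3)\}\}$. So they do not exist in
the model of Theorem 2.3 (c).

Assume CH, and apply Lemma 2.1 to the vectors $(1,0)$, $(0,1)$, $(1,1)$. Repeat
the recursion that led to (2.4), with products instead of sums in (2.3) and
with the values of $G$ kept algebraically independent over $\Q$. The numbers
$u_\x$, $\x\in P(H)$, are then different monomials in these values, so they are
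linearly independent over $\Q$. Consider the set of all $t$ such that, for
$\x\in P(H)$, we have $\sin(tu_\x)>1/2$ if $\x\in B$ and $\sin(tu_\x)<-1/2$ if
$\x\notin B$. It is open, and by Kronecker's theorem it is nonempty. Hence it
contains a number $G(H)$ that is transcendental over the countably many earlier
values. The functions $g_q(t)=G(q,t)$ have the required property.

\bigskip

\begin{center}
{\large \textbf{3. Conclusions and remarks}}
\end{center}

Theorem 1.1 and Theorem 2.1 both concern two hidden layer networks with fixed
weights, one fixed locally H\"older activation and one free activation. When
the free activation comes second, universality is a theorem of ZFC. When it
comes first, the existence of a universal network is equivalent to
$\cc<\aleph_\omega$, even if only entire targets are considered. Thus set
theory is part of the answer here, and not only of the proof.

The functions $g$ obtained above are necessarily irregular. If $1_B$ has the
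form (1.3) with continuous $\Phi$, then the $g_q$ cannot all be Borel, and they
cannot all be bounded. Indeed, an identity (1.3) between Borel functions would
persist in the model of Theorem 2.3 (c), by Shoenfield's absoluteness theorem
(see \cite[Chapter 25]{Jec}). For fixed $\Phi$, $\ba_q$ and $N$, Tychonoff's
theorem shows that $g_q$ with values in $[-N,N]$ exist if and only if they
exist for every finite subset of $\I^d$. This is a $\Pi^1_2$ statement, so it
would persist as well. In particular, the boundedness assertion of Theorem 1.1
has no counterpart for (1.2).

The H\"older exponents of $\sigma$ on growing intervals must tend to zero. For
if $\Phi$ has one exponent on all bounded sets, then for $n=k+1$ a single $m$
satisfies (2.5) for all restrictions of $\Phi$ to cubes. On a finite grid with
directions chosen as in the proof of (A), the values of the $g_q$ are bounded,
so every function (1.3) $n$-fits one of these restrictions. Lemma 2.4 then
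excludes universality with no hypothesis on $\cc$. This applies when the later
layers consist of sigmoid or ReLU neurons.

Two questions are left open. If $\cc=\aleph_n$, then the least size of a
universal first layer with a locally H\"older outer function lies between
$n(d-1)+1$ and $(n+1)(d-1)+1$. We have shown that the upper bound is the true
value under CH and in the Cohen models of Theorem 2.3 (b), but not that it is
the true value in every model. Secondly, for outer functions that are merely
continuous we have proved independence, but we have not found an equivalent
set-theoretic statement.

\begin{thebibliography}{99}

\bibitem{AI} A. Andretta and I. Izmestiev, How many sprays cover the space?,
arXiv:2406.04078.

\bibitem{BD} S. Ben-David, P. Hrube\v{s}, S. Moran, A. Shpilka and A.
Yehudayoff, Learnability can be undecidable, \textit{Nature Machine
Intelligence} 1 (2019), 44--48.

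\bibitem{Bra} J. Braun and M. Griebel, On a constructive proof of Kolmogorov's
superposition theorem, \textit{Constr. Approx.} 30 (2009), 653--675.

\bibitem{CWW} Z. Cheng, L.-L. Wang and Z. Wang, Arbitrary-accuracy neural
approximation with optimal neuron count and optimal bit complexity,
arXiv:2609.35628.

\bibitem{Dav} R. O. Davies, Representation of functions of two variables as
sums of rectangular functions, I, \textit{Fund. Math.} 85 (1974), 177--183.

\bibitem{EJM} P. Erd\H{o}s, S. Jackson and R. D. Mauldin, On partitions of
lines and space, \textit{Fund. Math.} 145 (1994), 101--119.

\bibitem{Hec} R. Hecht-Nielsen, Kolmogorov's mapping neural network existence
theorem, in: \textit{Proc. IEEE First Int. Conf. on Neural Networks}, vol. III,
1987, 11--14.

\bibitem{Hil} D. Hilbert, Mathematical problems, \textit{Bull. Amer. Math.
Soc.} 8 (1902), 437--479.

\bibitem{Is} V. E. Ismailov, A three layer neural network can represent any
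multivariate function, \textit{J. Math. Anal. Appl.} 523 (2023), 127096.

\bibitem{II} A. Ismayilova and V. E. Ismailov, On the Kolmogorov neural
networks, arXiv:2311.00049.

\bibitem{Jec} T. Jech, \textit{Set Theory}, 3rd ed., Springer, 2003.

\bibitem{Kol} A. N. Kolmogorov, On the representation of continuous functions
of many variables by superposition of continuous functions of one variable and
addition, \textit{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{Kop} M. K\"oppen, On the training of a Kolmogorov network, in:
\textit{ICANN 2002}, Lecture Notes in Comput. Sci. 2415, Springer, 2002,
474--479.

\bibitem{Kun} K. Kunen, \textit{Set Theory. An Introduction to Independence
Proofs}, North-Holland, 1980.

\bibitem{Kur} K. Kuratowski, Sur une caract\'erisation des alephs,
\textit{Fund. Math.} 38 (1951), 14--17.

\bibitem{LMSW} P. B. Larson, A. W. Miller, J. Stepr\=ans and W. A. R. Weiss,
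Universal functions, \textit{Fund. Math.} 227 (2014), 197--245.

\bibitem{MP} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP
neural networks, \textit{Neurocomputing} 25 (1999), 81--91.

\bibitem{McS} E. J. McShane, Extension of range of functions, \textit{Bull.
Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{Roc} R. T. Rockafellar, \textit{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{Sch} I. J. Schoenberg, On the Peano curve of Lebesgue, \textit{Bull.
Amer. Math. Soc.} 44 (1938), 519.

\bibitem{Sie} W. Sierpi\'nski, Sur une fonction universelle de deux variables
r\'eelles, \textit{Bull. Acad. Sci. Cracovie} A (1936), 8--12.

\bibitem{Spr} D. A. Sprecher, A numerical implementation of Kolmogorov's
superpositions, \textit{Neural Networks} 9 (1996), 765--772.

\end{thebibliography}

\end{document}
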